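# Two Rounds of MapReduce for Weighted Matching: The Optimal Ratio Is 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized composable coresets approximate maximum weight matching in two rounds of MapReduce, the fewest possible. We ask how much more a two-round algorithm can gain by routing edges cleverly, replicating them, and sending arbitrary messages. Let the graph have $n$ vertices and $nd$ edges. We prove that, for suitable $d$, every two-round algorithm with constant replication needs memory $nd^{1-o(1)}$ to beat ratio $3/2$. On dense graphs it needs memory $n^{1+\Omega(1)}$ to achieve any constant ratio. Both bounds are unconditional. We also give a $(3/2+\varepsilon)$-approximation for general weighted graphs with memory $O(nd^{1/3})$, and we show that this memory is optimal for coreset algorithms.

## 1 Introduction

The *maximum weight matching* (MWM) problem asks for a heaviest set of vertex-disjoint edges. When the graph is spread over a cluster, much of the cost of an algorithm lies in its rounds of communication. One round is useless unless a machine can hold nearly the whole graph [AKLY16], so two rounds is the first case of interest.

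Assadi, Bateni and Mirrokni [ABM19] gave a two-round $(2+\varepsilon)$-approximation. Each edge is sent to several random machines, each machine returns its greedy matching, and one machine solves the problem on the union. Their analysis depends on the *multiplicity*, the number of machines that receive an edge.

The model allows much more than this. An algorithm may route edges by their endpoints, combine several routings, and send sketches in which shared edges cancel. Such sharing is what makes spanning forests easy to compute from short messages [AGM12]. It also destroys the independence between machines on which lower bounds for coresets rely. We determine the best approximation ratio when all of this is allowed.

### 1.1 Background and Related Work

Write $m$ for the number of edges and $d=m/n$. Assadi and Khanna [AK17] introduced randomized coresets for matching. Assadi et al. [ABB+19] reached ratio $3/2+\varepsilon$ for unweighted graphs, using the edge degree constrained subgraphs (EDCS) of Bernstein and Stein [BS15]. For weighted graphs, the same ratio is known in one-way communication [BDL21] and in random-order streams [HW24].

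| Reference | Ratio | Memory per machine | Scope |
|---|---|---|---|
| [AK17] | $O(1)$ | $\widetilde O(nd^{1/2})$ | weighted |
| [ABB+19] | $3/2+\varepsilon$ | $\widetilde O(nd^{1/2})$ | unweighted |
| [ABM19] | $2+\varepsilon$ | $O(nd^{1/2})$ | weighted |
| **Theorem 3** | $3/2+\varepsilon$ | $O(nd^{1/3})$ | weighted |
| **Theorem 1** | $3/2-\varepsilon$ | needs $nd^{1-o(1)}$ for suitable $d$ | all algorithms |
| **Theorem 2(a)** | $O(1)$ | needs $n^{1+\Omega(1)}$ on dense graphs | all algorithms |
| **Theorem 2(b)** | $O(1)$ | needs $\Omega(nd^{1/3})$ | coreset algorithms |

*Table 1: Two-round results for constant multiplicity and constant $\varepsilon$.*

Existing lower bounds fix the way the edges are distributed. The partition is adversarial in [GKK12, AKLY16], uniformly random in [AK17, ABM19], and by vertex neighborhoods in [AKO20]. In particular, the $3/2$ barrier of Goel, Kapralov and Khanna [GKK12] needs an adversary who keeps certain edges away from a player. That barrier fails in random-order streams [AB21].

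### 1.2 Our Contribution

Theorems 1 and 3 give the following answer.

> Fix $\theta\in[1/3,1)$. Among two-round algorithms with constant multiplicity that use memory $\widetilde O(nd^{\theta})$ for all $n$ and $d$, the infimum of the achievable approximation ratios for MWM is exactly $3/2$.

Theorem 2 shows that near-linear memory does not suffice for any constant ratio.

**Comparison with prior work.**

- To our knowledge, these are the first lower bounds for matching in which the algorithm **chooses the routing, replicates edges, and sends arbitrary messages**. For Theorem 1 we build an instance that hides its important edges from a large random coalition of machines. For Theorem 2(a) we bound the information revealed about an edge by a score that depends only on what the holders of that edge see.
- Our algorithm improves the ratio of [ABM19] from $2+\varepsilon$ to $3/2+\varepsilon$, and its memory on dense graphs from $n^{3/2}$ to $n^{4/3}$. It needs no replication, but it does use a shared hash function.

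The lower bounds have three limitations. They concern the stateless mappers of [KSV10] with the output on one machine, and do not cover MPC algorithms that preprocess whole blocks of input before the first shuffle. The hard graphs of Theorem 1 are only as dense as the Ruzsa–Szemerédi graphs used to build them. The exponent in Theorem 2(a) does not match our upper bound.

## 2 Preliminaries

We write $\mathrm{opt}(G)$ for the maximum weight of a matching in $G$. Logarithms are binary. Graphs are simple, have vertex set $[n]$, and have at most $m$ edges, where $n\le m\le\binom n2$. A word has $O(\log n)$ bits, and we count a weighted edge as one word.

**MapReduce framework.** A *two-round algorithm* knows $n$ and $m$, has public coins, and works as follows.

1. Each edge $e$ is sent to a set $J(e)$ of machines that depends only on $e$ and the coins.
2. Each machine $i$ sends a message $\Pi_i$ to a coordinator. The message is any function of the machine's edges and the coins.
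3. The coordinator computes the output from the coins and $\Pi=(\Pi_i)_i$.

The *multiplicity* is $c\ge1$ if $\mathbb E|J(e)|\le c$ for every $e$. With *memory* $s\ge n$, a run *fails* if some machine or the coordinator receives more than $s$ words, or if the output is not a matching of $G$. A failed run counts as outputting nothing.

We also require that $\Pi$, including the names of the senders, has expected length at most $s$ words. Any part of $\Pi$ with expected length $\lambda$ words has entropy $O(\lambda\log n+1)$. The *ratio* is $\alpha$ if the expected output weight is at least $\mathrm{opt}(G)/\alpha$ for every $G$. In a *coreset algorithm*, each machine sends a subset of its edges, and the output is chosen among the edges sent.

### 2.1 Two Basic Lemmas

Our hard instances have unit weights. For fixed coins, the *region* of machine $i$ is the set of vertex pairs $P_i=\{e:i\in J(e)\}$. Suppose the failure probability is at most $\gamma$, and put
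$$L=4sn^2/m,\qquad c'=\lceil c/\gamma\rceil .$$
The coins are *good* if $|P_i|\le L$ for all $i$ and $\sum_i|P_i|\le c'n^2$. A pair $e$ is *light* if $|J(e)|\le c'$.

**Lemma 2.1.** *The coins are good with probability at least $1-3\gamma$. Each pair is light with probability at least $1-\gamma$.*

*Proof.* Run the algorithm on a uniformly random graph with $m$ edges. If $|P_i|>L$, the number of edges sent to machine $i$ is hypergeometric with mean above $8s$. By Chebyshev's inequality it exceeds $s$ with probability at least $1/2$. So such a region exists with probability at most $2\gamma$. The remaining claims follow from Markov's inequality. ∎

**Lemma 2.2.** *Fix the coins. Suppose each pair in a set $M$ is an edge independently with probability $p$, and let $X_M$ be the vector of indicators. If $Y$ counts the output edges in $M$, then*
$$\mathbb E[Y]\log(1/p)\le I(X_M;\Pi)+1 .$$

*Proof.* Condition on $\Pi$ and on the bit that says whether the run failed. Then $Y$ specified edges are certainly present, an event of prior probability $p^Y$. So the posterior of $X_M$ has relative entropy at least $Y\log(1/p)$ from its prior. Take expectations. ∎

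## 3 No Two-Round Algorithm Beats 3/2

**Theorem 1.** *Fix $\varepsilon\in(0,1/2)$. There are infinitely many pairs $(n,m)$, with $d=m/n\ge n^{\Omega(1/\log\log n)}$, for which the following holds. Every two-round algorithm with ratio $3/2-\varepsilon$, failure probability at most $\varepsilon/100$, and multiplicity $c\le(\log n)^{1/5}$ has memory at least $nd^{1-o(1)}$. For coreset algorithms, this holds for every $c\le n^{O(1)}$.*

Put $\gamma=\varepsilon/100$. We use the following Ruzsa–Szemerédi graphs.

**Proposition 3.1** ([GKK12]). *For every constant $\gamma>0$ and infinitely many $N$, there is a bipartite graph with $N$ vertices per side whose edges are partitioned into $t\ge N^{\Omega(1/\log\log N)}$ induced matchings $M_1,\dots,M_t$, each of size $r=\lceil(1/2-\gamma)N\rceil$.*

**Overview.** In [GKK12], one induced matching is made essential by attaching a pendant edge to every vertex outside it. A machine that sees a sample of the pendant edges learns which matching this is. Assadi and Behnezhad [AB21] hide the choice with parity gadgets, but their gadgets contain large matchings, which shrinks the approximation gap. We need gadgets that hide the choice at almost no cost, even from a machine that sees entire neighborhoods.

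To handle replication, we merge a random set of machines into one player. The set is small enough to learn nothing about the choice. It is also large enough that many edges have all their copies inside it.

### 3.1 The Gadget

Locally indistinguishable graphs with very different matching numbers were constructed by Kapralov, Mitrović, Norouzi-Fard and Tardos [KMNT20]; see also [KMW16]. We give a direct construction in the form we need.

**Lemma 3.2.** *For every $k\ge2$ there is a bipartite graph $\Lambda$ with $B\le2^{O(k^2\log(k/\gamma))}$ vertices per side, and there are distributions $\mathcal G_0,\mathcal G_1$ on subgraphs $K\subseteq\Lambda$, such that:*

1. *If $F\subseteq E(\Lambda)$ has no matching of size $k$, then $K\cap F$ has the same law under $\mathcal G_0$ and $\mathcal G_1$.*
2. *Under $\mathcal G_0$, the minimum vertex cover of $K$ has expected size at most $2\gamma B$.*
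3. *Under $\mathcal G_1$, $\mathbb E\,\mathrm{opt}(K)\ge(1-4\gamma)B$.*

*Proof.* A *system* is a finite set of types with positive masses $\pi(a)$ and a symmetric nonnegative matrix $Q$. Write $Q(a,C)=\sum_{b\in C}Q(a,b)$. All types are *$0$-equivalent*. Types $a,b$ are *$(i+1)$-equivalent* if they are $i$-equivalent and
$$Q(a,C)/\pi(a)=Q(b,C)/\pi(b)\quad\text{for every $i$-equivalence class }C.$$
A change to $Q$ that preserves $Q(a,C)$ for all types $a$ and all $i$-classes $C$ preserves the equivalences up to level $i+1$.

Let $h=2k$ and $\eta=\gamma/(2h+2)$. For $i=0,\dots,h$ we build a system with distinct $i$-equivalent types $\mathsf R,\mathsf Z$ such that
$$\pi(\mathsf R)=1,\qquad Q(\mathsf R,\mathsf R)=Q(\mathsf Z,\mathsf Z)=0,\qquad Q(\mathsf R,\mathsf Z)=\eta^i .$$
Its entries are at most $1$, its masses are at least $\eta^{i+1}$, and its total mass is $(1+\eta)^{i+1}$. For $i=0$, take only these two types, with $\pi(\mathsf Z)=\eta$.

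For the next step, add a disjoint copy of the system with all masses and entries multiplied by $\eta$. Each copied type $a'$ is equivalent to $a$ at every level. Keeping $Q$ symmetric, subtract $\eta^{i+1}$ from $Q(\mathsf R,\mathsf Z)$ and $Q(\mathsf R',\mathsf Z')$, and add it to $Q(\mathsf R,\mathsf R')$ and $Q(\mathsf Z,\mathsf Z')$. The four types lie in one $i$-class and their row sums do not change. Hence $\mathsf R$ and $\mathsf R'$ remain $(i+1)$-equivalent. Take $\mathsf R'$ as the new $\mathsf Z$.

Let $Q_0$ be the final matrix. Obtain $Q_1$ from it by setting $Q_1(\mathsf R,\mathsf Z)=0$ and $Q_1(\mathsf R,\mathsf R)=Q_1(\mathsf Z,\mathsf Z)=\eta^h$. Then $Q_0(a,C)=Q_1(a,C)$ for every type $a$ and every $h$-class $C$.

Put $p=\eta^{3h+2}$ and $D=\lceil1/(\gamma^2p)\rceil$. There is a $D$-regular graph of girth above $2k$ on $D^{O(k)}$ vertices [ES63]. Let $\Lambda$ be its bipartite double cover. To sample from $\mathcal G_\sigma$, give each vertex an independent type with probability proportional to $\pi$. Then keep each edge with end types $a,b$ independently with probability
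$$\eta^{2h+2}\,\frac{Q_\sigma(a,b)}{\pi(a)\pi(b)}\le1 .$$
A vertex has type $\mathsf R$ with probability at least $1-\gamma$.

*Property 1.* Consider a rooted subtree of $\Lambda$ of depth at most $i\le h$. We claim that the probability that it lies in $K$, given the root's type $a$, is independent of $\sigma$ and depends only on the $i$-class of $a$. By induction, each child of the root contributes a factor equal to a fixed constant times
$$\sum_C\frac{Q_\sigma(a,C)}{\pi(a)}\Pr[\text{the child's subtree lies in }K\mid\text{its type is in }C],$$
where $C$ ranges over the $(i-1)$-classes. This proves the claim.

The set $F$ has no cycle and no path with $2k$ edges. So for every $F'\subseteq F$, the probability $\Pr[F'\subseteq K]$ is a product over such trees and is independent of $\sigma$. These probabilities determine the law of $K\cap F$.

*Property 2.* Under $\mathcal G_0$, the vertices whose type is not $\mathsf R$ cover $K$.

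*Property 3.* Give each $\mathsf R$–$\mathsf R$ edge of $K$ the value $1/(Dp)$. The expected total is at least $(1-2\gamma)B$. The sum at a vertex of type $\mathsf R$ has mean at most $1$ and variance at most $\gamma^2$, so its expected excess over $1$ is at most $\gamma$. Removing the excesses leaves a fractional matching of expected size at least $(1-4\gamma)B$. As $K$ is bipartite, it has an integral matching at least as large. ∎

### 3.2 The Hard Distribution

Take the graph of Proposition 3.1 and the gadget with $k=\lceil(\log N)^{1/3}\rceil$. Then $B=t^{o(1)}$. Sample $G$ as follows.

1. Take $B$ disjoint copies of the Ruzsa–Szemerédi graph, and call their edges *data pairs*. Keep each data pair independently with probability $1-\gamma$.
2. Choose $j^*\in[t]$ uniformly. The data pairs in the copies of $M_{j^*}$ are *special*.
3. For each Ruzsa–Szemerédi vertex $v$, place a copy of $\Lambda$ between the $B$ copies of $v$ and $B$ new vertices. Independently for each $v$, draw a subgraph of it from $\mathcal G_0$ if $M_{j^*}$ covers $v$, and from $\mathcal G_1$ otherwise.
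4. Label the $n=4NB$ vertices by a uniformly random permutation.

For large $N$, the graph has at most $m:=nt$ edges. Thus $d=t$.

**Lemma 3.3.** *Let $Y$ count the light special edges in the output, with $Y=0$ if the coins are not good. Then $\mathbb E Y\ge\gamma n$.*

*Proof.* The special edges are vertex-disjoint from the $\mathcal G_1$ gadgets. Hence
$$\mathbb E\,\mathrm{opt}(G)\ge(1-\gamma)rB+(2N-2r)(1-4\gamma)B\ge\tfrac32(1-4\gamma)NB .$$
The expected output size is therefore at least $(1+2\varepsilon/3-6\gamma)NB$.

Since $M_{j^*}$ is induced, all nonspecial edges are covered by the copies of the vertices outside $M_{j^*}$ together with vertex covers of the $\mathcal G_0$ gadgets. This cover has expected size at most $(1+4\gamma)NB$. By Lemma 2.1, discarding bad coins and pairs that are not light costs at most $4\gamma NB$ more. So $\mathbb EY\ge(2\varepsilon/3-14\gamma)NB\ge\gamma n$. ∎

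Put $\varphi=2^{-(\log n)^{3/4}}$. Given the labeling, call a set $P$ of pairs *blind* if it contains no matching of size $k$ from any single copy of $\Lambda$. By Lemma 3.2, the gadget edges of $G$ in a blind set are independent of $j^*$.

**Lemma 3.4.** *A fixed set $P$ of at most $\sqrt\varphi\,n^2$ pairs is blind with probability $1-n^{-\omega(1)}$.*

*Proof.* The labeling maps a fixed matching of size $k$ into $P$ with probability at most $(2|P|/(n-2k)^2)^k\le(8\sqrt\varphi)^k$. There are at most $nB^{2k}$ matchings to consider. Since $\log B=o((\log n)^{3/4})$, the union bound is $2^{-\Omega((\log n)^{13/12})}$. ∎

### 3.3 Proof of Theorem 1

As $\varphi=t^{-o(1)}$, we may assume $s\le\varphi^2m$. Then $L\le4\varphi^2n^2$.

Form a coalition $A$ by including each machine independently with probability $\varphi$, and let $P_A$ be the union of its regions. For good coins, $\sum_{i\in A}|P_i|$ has mean at most $\varphi c'n^2$ and independent terms bounded by $L$. A Chernoff bound and Lemma 3.4 show that $P_A$ is blind with probability $1-n^{-\omega(1)}$.

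Call a data pair $e$ *private* if $J(e)\subseteq A$. Let $Y_A$ count the private edges among those counted by $Y$, with $Y_A=0$ if $P_A$ is not blind. The coalition is independent of the run, and a light pair is private with probability at least $\varphi^{c'}$. Therefore
$$\mathbb EY_A\ge\varphi^{c'}\gamma n-o(1).\tag{1}$$

Now fix good coins, a coalition and a labeling for which $P_A$ is blind. Let $X_j$ be the indicators of the private pairs in the copies of $M_j$. Let $Z$ consist of the edges of $G$ in $P_A$ that are not private data pairs. The variables $j^*,Z,X_1,\dots,X_t$ are independent, and the coalition's messages $\Pi_A$ are a function of $Z,X_1,\dots,X_t$. Put $f_j(z)=I(X_j;\Pi_A\mid Z=z)$. By independence,
$$\sum_jf_j(z)\le H(\Pi_A\mid Z=z).$$

Condition on $j^*=j$ and on all of $G$ except the private pairs. The messages from outside $A$ are now constant, so the information that $\Pi$ carries about $X_j$ is exactly $f_j(Z)$. Lemma 2.2 bounds the conditional expectation of $Y_A$ by $(f_j(Z)+1)/\gamma$. Averaging, and using that $j^*$ is independent of $Z$, we obtain
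$$\mathbb EY_A\le\frac1\gamma\Big(\frac{O(s\log n)}t+1\Big).\tag{2}$$
Since $\varphi^{c'}=2^{-O((\log n)^{19/20})}=t^{-o(1)}$, inequalities (1) and (2) give $s\ge nt^{1-o(1)}$.

Finally, consider a coreset algorithm with $c\le n^{O(1)}$. For good coins there are polynomially many nonempty regions, so all are blind with probability $1-n^{-\omega(1)}$. In that case each machine's input is independent of $j^*$, and a data edge that it sends is special with probability $1/t$. Hence $\gamma n\le\mathbb EY\le s/t+o(1)$. ∎

## 4 The Memory Needed for a Constant Ratio

**Theorem 2.** *Fix $\alpha\ge1$. Consider a two-round algorithm with ratio $\alpha$, failure probability at most $1/(200\alpha)$, multiplicity $c$, and memory $s$.*

*(a) If $c$ is constant, $m=\binom n2$, and $n$ is large, then $s\ge n^{1+\Omega(1/(\alpha c)^2)}$.*

*(b) If it is a coreset algorithm and $c\le n^{O(1)}$, then $s=\Omega\big(nd^{1/3}/\log^{2/3}(2c)\big)$ for every $m$.*

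**Overview.** As in [AK17], we hide a large matching among many edges that have a small vertex cover. We add decoy edges so that the matching stays hidden in a region of any shape. This proves (b).

For (a), we charge the full length of a small random set of messages and then erase them. The idea of paying outright for a few players comes from [NY19, AKO20]. Edges shared only with erased machines then act as private noise. The main difficulty is that machines with large overlaps have no such noise, and must first be grouped together.

### 4.1 The Hard Distribution

Put $\gamma=1/(200\alpha)$ and $N=\lfloor n/2\rfloor$. The distribution has parameters $L'\ge1$ and an integer $t\ge1$. Set
$$\rho=\frac1{3\sqrt{L'}},\qquad\beta=\frac1{\rho N},\qquad a=\frac1{4t},$$
and assume $\beta\le1/4$.

Let $\Gamma_0$ be a random bipartite graph with $N$ vertices per side and edge probability $\rho$. Give each vertex an independent type $\mathsf R,\mathsf D,\mathsf H$ with probabilities $1-2\gamma,\gamma,\gamma$. The *host* $\Gamma$ keeps each edge of $\Gamma_0$ independently, with a probability determined by its end types:

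| | $\mathsf R$ | $\mathsf D$ | $\mathsf H$ |
|---|---|---|---|
| $\mathsf R$ | $\beta$ | $\beta$ | $1/2$ |
| $\mathsf D$ | $\beta$ | $\beta+a$ | $1/2-a$ |
| $\mathsf H$ | $1/2$ | $1/2-a$ | $0$ |

The first two rows have the same average over a random column type. Host edges of type $\mathsf R$–$\mathsf R$ are *real*, and those of type $\mathsf D$–$\mathsf D$ are *decoys*. The input $G$ keeps each host edge $e$ according to an independent fair bit $X_e$.

The expected number of real edges adjacent to no other real edge is at least $(1-2\gamma)^2e^{-2}N\ge N/8$. Thus $\mathbb E\,\mathrm{opt}(G)\ge N/16$. The other edges have a vertex cover of expected size $4\gamma N$. In both applications, $G$ has at most $m$ edges except with probability $e^{-\Omega(n)}$. Lemma 2.1 therefore gives
$$\mathbb E\big[\#\{\text{real output edges}\}\cdot\mathbf 1_{\text{good coins}}\big]\ge\frac N{16\alpha}-7\gamma N-o(1)\ge5\gamma N.\tag{3}$$

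**Lemma 4.1.** *Let $P$ be a set of at most $L'$ pairs, let $e\in P$, and let $\psi\in[0,1]$ be a function of $\Gamma\cap P$. Then*
$$\mathbb E[\psi\,\mathbf 1_{e\text{ real}}]\le\frac{2^{-t}}N+\frac{8t\beta}{\gamma^2}\,\mathbb E[\psi\,\mathbf 1_{e\in\Gamma}].$$

*Proof.* We may assume that $e=uv$ joins the two sides. Let $T$ count the edges of $\Gamma_0\cap P$, other than $e$, that join $u$ or $v$ to a vertex of degree at least two in $\Gamma_0\cap P$.

Given the $U$ edges of $\Gamma_0\cap P$ that avoid $u$ and $v$, the variable $T$ is dominated by $\mathrm{Bin}(2U,\rho)$. So
$$\mathbb E\,2^T\le\mathbb E(1+\rho)^{2U}\le\exp(3\rho^2L')\le2,$$
and $\Pr[T>t]\le2^{-t}$. Since $T$ is independent of whether $e$ is real, this case contributes at most $2^{-t}/N$.

Now fix $\Gamma_0\ni e$ with $T\le t$. We compare the laws of $\Gamma\cap P$ given that $e$ is real and given that it is a decoy. Condition on all types except those of $u$, $v$ and the leaves of $\Gamma_0\cap P$ attached to them. The edges other than $e$ are then kept independently. Edges avoiding $u,v$ have the same law in both cases. So do edges to leaves, because the row averages agree.

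For each of the $T$ remaining edges, either outcome is at most $1/(1-2a)$ times as likely in the real case. The overall likelihood ratio is thus at most $(1-2a)^{-t}\le2$. Finally, given $\Gamma_0$, the edge $e$ is real with probability at most $\beta$ and a decoy with probability at least $\gamma^2a$. ∎

**Proof of Theorem 2(b).** Take $L'=L$ and $t=\lceil\log(9c'/\gamma)\rceil$, so that $\rho=\sqrt{m/s}/(6n)$. If $\beta>1/4$, then $s=\Omega(m)$ and we are done. Also $\rho N^2\le m/24$. Inputs with more than $m$ edges therefore have probability $e^{-\Omega(n)}$, and they add $o(1)$ to the expected number of edges sent.

For good coins, apply Lemma 4.1 to each machine $i$ and each $e\in P_i$. Let $\psi$ be the probability that $i$ sends $e$, given $\Gamma\cap P_i$. Summing and using (3),
$$5\gamma N\le\gamma N+8t\beta(s+1)/\gamma^2 .$$
Hence $s=\Omega(\rho n^2/t)$, which is equivalent to $s^{3/2}=\Omega(n\sqrt m/t)$. ∎

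### 4.2 Proof of Theorem 2(a)

Let $b=n^{1/(100c'^2)}$, and suppose that memory $s=bn$ suffices. Then $L=\Theta(bn)$. Hidden constants may depend on $\alpha$ and $c$. All quantities below are taken to be zero when the coins are not good.

While two machines have regions smaller than $L$, merge them into one machine that sends both messages. This leaves at most $k:=c'n^2/L+1=\Theta(n/b)$ machines, with regions of size at most $2L$. No set $J(e)$ becomes larger.

Use the hard distribution with $L'=2c'L$ and $t=\lceil\log(1/\gamma)\rceil$. Put
$$\Delta=4\rho L=\Theta(\sqrt{bn}),\qquad W=b^{10c'} .$$
Then $k\Delta=O(n/\beta)$ and $\Delta\ge W^{3c'+1}$. Except with probability $e^{-\Omega(\sqrt n)}$, every region contains at most $\Delta$ host edges.

Entropies below are over the bits $X$, with the coins, types and host fixed. The sum $\Sigma=\sum_iH(\Pi_i)$ has expectation $O(bn\log n)$.

**Grouping the holders of an edge.** For a nonempty set $S$ of machines, make the following definitions.

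- $\mathrm{vol}(S)$ is the number of light host edges $f$ with $S\subseteq J(f)$.
- $\mathrm{lev}(S)$ is the least integer $\lambda\ge0$ with $\mathrm{vol}(S)\ge\Delta/W^\lambda$.
- $\mathrm{link}(S)$ is the set of light host edges $f$ with $S\subseteq J(f)$ and $\mathrm{vol}(S\cup\{i\})<\mathrm{vol}(S)/W$ for all $i\in J(f)\setminus S$.

A light host edge $e$ is *regular* if it satisfies three conditions.

1. Every $i\in J(e)$ has $\mathrm{lev}(\{i\})\le1$ and $H(\Pi_i)\le b^3$.
2. Any two intersecting sets $S,S'\subseteq J(e)$ of level at most $3c'$ have $\mathrm{lev}(S\cup S')\le\mathrm{lev}(S)+\mathrm{lev}(S')+1$.
3. Whenever $e\in\mathrm{link}(S)$, we have $|\mathrm{link}(S)|\ge\mathrm{vol}(S)/\sqrt W$.

**Claim 4.2.** *The expected number of light host edges that are not regular is $o(k\Delta)$.*

*Proof.* We may assume that every region contains at most $\Delta$ host edges. Condition 1 fails for at most $k\Delta/W+\Delta\Sigma/b^3$ edges, and $\mathbb E\Sigma/b^3=o(k)$.

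A machine belongs to at most $2^{c'}W^\lambda$ sets of level $\lambda$. Two sets of levels $\lambda,\lambda'$ that violate Condition 2 account for fewer than $\Delta/W^{\lambda+\lambda'+1}$ edges. Summing over a common machine and the two levels gives $O(k\Delta/W)$.

Condition 3 fails for at most $\sum_S\mathrm{vol}(S)/\sqrt W\le2^{c'}k\Delta/\sqrt W$ edges. ∎

**Claim 4.3.** *If $e$ is regular, then $J(e)$ has a partition in which every part $S$ satisfies the following: $e\in\mathrm{link}(S)$, $|\mathrm{link}(S)|\ge\sqrt W$, and the region of each machine outside $S$ contains at most a $1/\sqrt W$ fraction of $\mathrm{link}(S)$.*

*Proof.* Start from singletons, and maintain $\mathrm{lev}(S)\le3|S|-2$ for all parts. Suppose $e\notin\mathrm{link}(S)$ for a part $S$. Then some $i\in J(e)\setminus S$ has $\mathrm{lev}(S\cup\{i\})\le\mathrm{lev}(S)+1$. Merge $S$ with the part $S'$ that contains $i$. Condition 2, applied to $S\cup\{i\}$ and $S'$, preserves the invariant.

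At the end, every part has $e\in\mathrm{link}(S)$ and $\mathrm{vol}(S)\ge\Delta/W^{3c'}\ge W$. By definition, the region of a machine outside $S$ contains fewer than $\mathrm{vol}(S)/W$ edges of $\mathrm{link}(S)$. Condition 3 gives both remaining assertions. ∎

**A local score.** Choose these partitions by a fixed rule, and let $M=\lceil b^4\rceil$. For $e\in\mathrm{link}(S)$, draw $f_1,\dots,f_M$ independently and uniformly from $\mathrm{link}(S)$. Define
$$g_S(e)=\mathbb E\big[\,I(X_e;\Pi_S\mid\text{all bits except those of }e,f_1,\dots,f_M)\,\big],$$
where the information is replaced by zero unless the $M+1$ edges are distinct.

If $e$ is also uniform in $\mathrm{link}(S)$, the $M+1$ edges are exchangeable. When they are distinct, their bits are independent, so their informations sum to at most $H(\Pi_S)$. The average of $g_S$ over $\mathrm{link}(S)$ is therefore at most $H(\Pi_S)/M$.

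For regular $e$, let $\psi(e)=\min\{1,\sum_Sg_S(e)\}$, where the sum is over the parts of $J(e)$. For other light host edges, let $\psi(e)=1$. Every part has $H(\Pi_S)\le c'b^3$, so Claim 4.2 gives
$$\mathbb E\sum_e\psi(e)\le o(k\Delta)+2^{c'}k\Delta\cdot c'b^3/M=o(n/\beta).$$

Given the coins, $\psi(e)$ depends only on the host edges in the regions of $J(e)$. These regions contain at most $L'$ pairs. Let $\mathcal R$ be the set of light real edges. Lemma 4.1 gives
$$\mathbb E\sum_{e\in\mathcal R}\psi(e)\le\gamma N+o(n).\tag{4}$$

**Lemma 4.4.** *With the coins, types and host fixed,*
$$I(X_{\mathcal R};\Pi)\le\Sigma/b^2+\sum_{e\in\mathcal R}\big(\psi(e)+o(1)\big).$$

*Proof.* Let $\eta=b^{-2}$. Independently, *erase* each machine and *mark* each host edge with probability $\eta$. Let $\Pi'$ consist of the messages that are not erased. The erased messages and the marked bits of $\mathcal R$ have expected total entropy at most $\eta\Sigma+\eta|\mathcal R|$.

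Conditioning on further independent bits cannot decrease the information about $X_e$. The chain rule therefore gives
$$I(X_{\mathcal R};\Pi)\le\eta\Sigma+\eta|\mathcal R|+\sum_{e\in\mathcal R}\mathbb E\,I(X_e;\Pi'\mid\text{all unmarked bits other than }X_e).$$
Each summand is at most $1$. It remains to bound the summand of a regular edge $e$ by $\sum_Sg_S(e)+o(1)$.

For each part $S$ of $J(e)$, draw $T=\lceil2M/\eta^{c'}\rceil$ independent uniform samples from $\mathrm{link}(S)$. The *petal* of such a sample $f$ is $J(f)\setminus S$. By Claim 4.3, the following hold except with probability $O(T^2/\sqrt W)=O(b^{8-c'})=o(1)$:

- The samples, over all parts, differ from each other and from $e$.
- Their petals are disjoint from each other and from $J(e)$.

Given such samples, the events "$f$ is marked and its whole petal is erased" are independent. Each has probability at least $\eta^{c'}$. Thin these events with independent coins to probability exactly $\eta^{c'}$, and call the surviving samples *retained*. If the conditions above fail, retain samples using fresh coins of this probability. The retention pattern is then independent of the samples.

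With probability $1-o(1)$, every part retains at least $M$ samples. Call the first $M$ the *masks* of that part. They are distributed as $f_1,\dots,f_M$ in the definition of $g_S(e)$.

Outside the two exceptional events, all masks are marked. We may thus condition further on every bit except those of $e$ and the masks. A message in $\Pi'$ from outside $J(e)$ is now constant. For each part $S$, the messages $\Pi_S$ depend only on $X_e$ and the masks of $S$. So the $\Pi_S$ are independent given $X_e$, and their joint information about $X_e$ is at most the sum of their separate informations. The expectation of this sum is at most $\sum_Sg_S(e)$. ∎

Lemma 4.4 and (4) give $\mathbb E\,I(X_{\mathcal R};\Pi)\le\gamma N+o(n)$. On the other hand, at most $\gamma N$ real edges in expectation are not light. So (3) and Lemma 2.2 give $\mathbb E\,I(X_{\mathcal R};\Pi)\ge4\gamma N-1$. This contradiction proves Theorem 2(a). ∎

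## 5 An Optimal Coreset for Maximum Weight Matching

**Theorem 3.** *For every $\varepsilon>0$ there is a two-round coreset algorithm for MWM in general graphs with ratio $3/2+\varepsilon$, failure probability at most $\varepsilon$, and multiplicity $1$. It uses $O(d^{2/3})$ machines, memory $\mathrm{poly}(1/\varepsilon)\cdot nd^{1/3}$, and polynomial local time. The memory does not depend on the range of the weights.*

**Overview.** We hash the vertices into groups, in the spirit of [CŁM+18, ABB+19], and assign one machine to each pair of groups. Each machine computes a fractional analogue of an EDCS on a coarse version of the weight unfolding of [KLST01, BDL21]. A stability lemma, analogous to the degree distribution lemma of [ABB+19], shows that different machines give a vertex nearly the same load. Linear programming duality then yields the ratio.

Let $\varepsilon\le1/8$ be a power of two, and put $\kappa=\varepsilon^5$. We prove the theorem with errors $O(\varepsilon)$, which suffices after rescaling. Fix a maximum weight matching $M^*$, and write $\mathrm{opt}$ for its weight.

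### 5.1 Balanced Assignments

Divide each interval $(2^i,2^{i+1}]$, $i\in\mathbb Z$, into $1/\varepsilon$ equal half-open *cells*. A *node* is a pair $a=(v,I)$ of a vertex and a cell, and its size is $\mu_a=|I|$.

For an edge $e=uv$, a *split* $t\in[\varepsilon w_e,(1-\varepsilon)w_e]$ joins the node of $u$ containing $t$ to the node of $v$ containing $w_e-t$. The splits joining a given pair of nodes form an interval. If it has positive length $\nu_f$, we call it an *arc* $f$.

An assignment gives each arc a value $x_f\in[0,\kappa]$. We call $\kappa$ the *cap*. The *load* of a node and the *mass* of an edge are
$$\ell_a=\frac1{\mu_a}\sum_{f\ni a}\nu_fx_f,\qquad x(e)=\sum_{f\text{ an arc of }e}\nu_fx_f .$$
We write $\ell_v(t)$ for the load of the node of $v$ containing $t$. The assignment is *balanced* if every arc $f=ab$ satisfies
$$x_f>0\Rightarrow\ell_a+\ell_b\le1,\qquad x_f<\kappa\Rightarrow\ell_a+\ell_b\ge1.\tag{5}$$
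These are the optimality conditions for maximizing the concave quadratic $\sum_f\nu_fx_f-\frac12\sum_a\mu_a\ell_a^2$. So a balanced assignment exists and can be found in polynomial time [KTK80].

In a balanced assignment all loads lie in $[0,1]$, and one edge contributes at most the cap to any load. For every vertex $v$ and every $\lambda\ge0$, the bound on the loads gives
$$\sum_{e\ni v,\;w_e\le\lambda}x(e)\le2\lambda .\tag{6}$$
Let $\lambda_v$ be the weight of the edge at $v$ in the heaviest-first greedy matching, or $0$ if there is none. Ties are broken in a fixed order. Every edge $uv$ has weight at most $\max(\lambda_u,\lambda_v)$. By (6), the total mass is at most $2\sum_v\lambda_v\le4\,\mathrm{opt}$, whatever the cap.

**Lemma 5.1 (Stability).** *Let $x$ be balanced with loads $\ell$. Let $x'$ be another assignment, and let $\ell'$ be its load vector plus a vector $\xi$. If $(x',\ell')$ satisfies (5), then $\|\ell'-\ell\|_p\le\|\xi\|_p$ for $p=2$ and $p=\infty$, with norms taken with respect to $\mu$. In particular, balanced loads are unique.*

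*Proof.* Put $\delta=\ell'-\ell$. By (5), every arc $f=ab$ has $(x'_f-x_f)(\delta_a+\delta_b)\le0$. For even $p$, the sum $\delta_a^{p-1}+\delta_b^{p-1}$ has the same sign as $\delta_a+\delta_b$. Hence
$$\sum_a\mu_a\delta_a^{p-1}(\delta_a-\xi_a)=\sum_{f=ab}\nu_f(x'_f-x_f)(\delta_a^{p-1}+\delta_b^{p-1})\le0 .$$
Hölder's inequality gives $\|\delta\|_p\le\|\xi\|_p$. For $p=\infty$, take the limit. ∎

### 5.2 The Algorithm

Let $q=\max(4,\lceil d^{1/3}\rceil)$, and let $h:[n]\to[q]$ be uniformly random.

1. Send each edge $uv$ to the machine indexed by $\{h(u),h(v)\}$.
2. Each machine computes a balanced assignment $x$ and the greedy weights $\lambda$ for its own graph. It calls an edge $e=uv$ *negligible* if $w_e<\kappa\max(\lambda_u,\lambda_v)$.
3. It sends each nonnegligible edge independently with probability $p_e=\min\{1,x(e)/(\varepsilon\kappa w_e)\}$.
4. The coordinator outputs a maximum weight matching of the graph $H$ that it receives.

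**Notation.** Let $G^h$ be the graph on $[n]\times[q]$ in which the edge $uv$ joins $(u,h(v))$ to $(v,h(u))$. It is the disjoint union of the machines' graphs. From now on $x$, $\ell_{v,j}$ and $\lambda_{v,j}$ refer to $G^h$, and $\bar\ell_v=\frac1q\sum_j\ell_{v,j}$.

A matching of $G^h$ has maximum degree at most $q$ in $G$, so it splits into at most $2q$ matchings of $G$. Thus
$$\sum_{v,j}\lambda_{v,j}\le4q\cdot\mathrm{opt}.\tag{7}$$

**Memory.** A given machine receives an edge with probability at most $2/q^2$, and two adjacent edges with probability at most $2/q^3$. Its number of edges has mean at most $2nq$ and variance at most $2nq+4mn/q^3\le6n^2$. By Chebyshev's inequality and a union bound, all machines receive $O(nq/\sqrt\varepsilon)$ edges except with probability $\varepsilon$.

A nonnegligible edge has an endpoint in $G^h$ whose greedy weight $\lambda$ satisfies $\kappa\lambda\le w_e\le\lambda$. By (6), the probabilities $p_e$ of such edges at one endpoint sum to at most $2/(\varepsilon\kappa^2)$. So $\mathbb E|H|\le2nq/\varepsilon^{11}$. By Markov's inequality, memory $O(nq/\varepsilon^{12})$ gives total failure probability at most $2\varepsilon$.

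It remains to prove that $\mathbb E\,\mathrm{opt}(H)\ge(2/3-O(\varepsilon))\,\mathrm{opt}$.

### 5.3 Proof of the Approximation Ratio

Let $\mathrm{Neg}$ be the weight of the negligible edges of $M^*$, and let
$$\mathrm{Err}=\sum_{e=uv\in M^*}\int_0^{w_e}\Big(|\ell_{u,h(v)}(t)-\bar\ell_u(t)|+|\ell_{v,h(u)}(t)-\bar\ell_v(t)|\Big)\,dt .$$

**Lemma 5.2.** *$\mathbb E\,\mathrm{Err}\le12\sqrt\kappa\cdot\mathrm{opt}$ and $\mathbb E\,\mathrm{Neg}\le8\kappa\cdot\mathrm{opt}$.*

*Proof.* Let $x^*$ be a balanced assignment for the whole of $G$ with cap $\kappa/q$, and let $\ell^*$ be its loads. On $G^h$, the assignment $qx^*$ satisfies (5) with the values $\ell'_{v,j}=\ell^*_v$. Its actual load at $(v,j)$ and level $t$ is a sum of independent terms in $[0,\kappa]$ with mean $\ell_v^*(t)$. This load has variance at most $\kappa\ell^*_v(t)$.

Since $\sum_v\int\ell_v^*\le8\,\mathrm{opt}$, Lemma 5.1 with $p=2$ gives
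$$\mathbb E\sum_v\int_0^\infty D_v(t)^2\,dt\le8\kappa\cdot\mathrm{opt},\qquad\text{where }D_v=\frac1q\sum_j|\ell_{v,j}-\ell_v^*| .\tag{8}$$

A superscript $-v$ denotes a quantity computed in $(G-v)^h$. Such quantities are independent of $h(v)$. Deleting the arcs of $v$ from $x$ removes at most $\kappa$ from the load of any other node. Lemma 5.1 with $p=\infty$ therefore gives $|\ell_{u,j}-\ell^{-v}_{u,j}|\le\kappa$ for $u\ne v$. Passing to $\ell^{-v}$, averaging over $h(v)$, and passing back, we get
$$\mathbb E|\ell_{u,h(v)}(t)-\ell_u^*(t)|\le\mathbb ED_u(t)+2\kappa .$$
Also $|\bar\ell_u-\ell_u^*|\le D_u$. The integration intervals in $\mathrm{Err}$, counted once per endpoint, have total length $2\,\mathrm{opt}$. Cauchy–Schwarz and (8) now give $\mathbb E\,\mathrm{Err}\le(8\sqrt\kappa+4\kappa)\,\mathrm{opt}$.

Next, suppose $e=uv$ is negligible. The first greedy edge touching an endpoint of $e$ in $G^h$ has weight above $w_e/\kappa$. If it touches $(u,h(v))$, it is still chosen after $v$ is deleted, and symmetrically for the other endpoint. Hence
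$$w_e\mathbf 1_{e\text{ negligible}}\le\kappa\big(\lambda^{-v}_{u,h(v)}+\lambda^{-u}_{v,h(u)}\big).$$
We have $\lambda_{u,j}=\lambda_{u,j}^{-v}$ whenever $h(v)\notin\{h(u),j\}$. Given the other hash values, this event has probability at least $1/2$. So $\mathbb E\lambda^{-v}_{u,h(v)}\le\frac2q\sum_j\mathbb E\lambda_{u,j}$. Sum over $M^*$ and apply (7). ∎

Now fix $h$. Let $F$ consist of the nonnegligible edges of $M^*$ with $p_e=1$. Give these edges capacity $c_e=1$, and give every other edge capacity $c_e=x(e)/(\varepsilon^2qw_e)$. Let $V$ be the largest weight of a fractional matching $z$ of $G$ with $z_e\le c_e$ for all $e$.

**Lemma 5.3.** *$V\ge(2/3-O(\varepsilon))\,\mathrm{opt}-2\,\mathrm{Err}-\mathrm{Neg}$.*

*Proof.* By duality, there are $y_v\ge0$ with
$$V=\sum_vy_v+\sum_{e=uv}c_e\,(w_e-y_u-y_v)^+ .$$
We may assume that $y_u+y_v\ge w_{uv}$ on $F$, since raising $y_u$ by the deficit does not increase this expression. Call $uv$ *violated* if $y_u+y_v<(1-\varepsilon)w_{uv}$. The violated edges have total mass at most $\varepsilon qV$.

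Put $\hat y_v=\frac{1+\varepsilon}{1-\varepsilon}y_v$ and $\hat Y=\sum_v\hat y_v\le(1+O(\varepsilon))V$. Let $C$ contain, for all $v$ and $j$, the nodes of $(v,j)$ whose cells meet $(0,y_v/(1-\varepsilon)]$. These cells lie in $(0,\hat y_v]$. Every arc of an edge that is not violated has an end in $C$.

An arc $ab$ with positive value has $\ell_a\le1-\ell_b$. Therefore
$$\sum_{a\notin C}\mu_a\ell_a^2=\sum_{a\notin C}\sum_{f\ni a}\nu_fx_f\ell_a\le\sum_{b\in C}\mu_b\ell_b(1-\ell_b)+\varepsilon qV\le\frac{q\hat Y}4+\varepsilon qV .$$
Dividing by $q$ and using convexity,
$$\sum_v\int_{\hat y_v}^\infty\bar\ell_v(t)^2\,dt\le\frac{\hat Y}4+\varepsilon V.\tag{9}$$

For $e=uv\in M^*$, let $\delta_e=(w_e-\hat y_u-\hat y_v)^+$. Suppose $p_e<1$. Then the arcs of $e$ with value $\kappa$ have total length less than $\varepsilon w_e$. By (5), the inequality $\ell_{u,h(v)}(t)+\ell_{v,h(u)}(w_e-t)\ge1$ holds on a subset of $(\hat y_u,w_e-\hat y_v)$ of measure at least $\delta_e-3\varepsilon w_e$.

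On that subset, apply $r^2\ge r-1/4$ to $\bar\ell_u(t)$ and $\bar\ell_v(w_e-t)$. Summing over $M^*$ and using (9),
$$\frac12\sum_{e\in M^*:\,p_e<1}(\delta_e-3\varepsilon w_e)-\mathrm{Err}\le\frac{\hat Y}4+\varepsilon V .$$
Every other edge of $M^*$ is negligible or lies in $F$, where $\delta_e=0$. Consequently
$$\mathrm{opt}\le\hat Y+\sum_{e\in M^*}\delta_e\le\tfrac32\hat Y+2\varepsilon V+3\varepsilon\,\mathrm{opt}+2\,\mathrm{Err}+\mathrm{Neg}.$$
Rearranging proves the lemma. ∎

**Lemma 5.4.** *$\mathbb E[\mathrm{opt}(H)\mid h]\ge(1-O(\varepsilon))V-8\varepsilon^3\,\mathrm{opt}$.*

*Proof.* Take $z$ of weight $V$. By (6) and (7), the negligible edges have mass at most $8\kappa q\cdot\mathrm{opt}$. Setting $z$ to zero on them loses at most $8\varepsilon^3\,\mathrm{opt}$.

Put $z'_e=z_e/p_e$ for $e\in H$, and $z'_e=0$ otherwise. Then $\mathbb Ez'=z$. We have $z'_e=z_e$ on $F$, and the capacities give $z'_e\le\varepsilon^3$ outside $F$. So the sum of $z'$ at a vertex has variance at most $\varepsilon^3$.

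By Chebyshev's inequality, even given that a particular edge is in $H$, the sum at either endpoint exceeds $1+2\varepsilon$ with probability at most $\varepsilon$. Delete all edges at vertices where this happens. This loses at most a $2\varepsilon$ fraction of the expected weight.

Consider a set of $2r+1$ vertices. If $r\ge1/\varepsilon$, the remaining value inside it is at most $(1+2\varepsilon)(r+\frac12)\le(1+3\varepsilon)r$. If $r<1/\varepsilon$, the value is at most $r+\varepsilon^3r(2r+1)\le(1+3\varepsilon)r$, because $F$ is a matching.

After division by $1+3\varepsilon$, the vector satisfies all vertex and odd-set constraints. By Edmonds' theorem [Edm65], it is a convex combination of matchings of $H$. ∎

Lemmas 5.2–5.4 give $\mathbb E\,\mathrm{opt}(H)\ge(2/3-O(\varepsilon))\,\mathrm{opt}$. Failed runs cost at most $2\varepsilon\cdot\mathrm{opt}$ more. This proves Theorem 3. ∎

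## References

- [AB21] S. Assadi, S. Behnezhad. Beating two-thirds for random-order streaming matching. ICALP 2021.
- [ABB+19] S. Assadi, M. Bateni, A. Bernstein, V. Mirrokni, C. Stein. Coresets meet EDCS: algorithms for matching and vertex cover on massive graphs. SODA 2019.
- [ABM19] S. Assadi, M. Bateni, V. Mirrokni. Distributed weighted matching via randomized composable coresets. ICML 2019.
- [AGM12] K. J. Ahn, S. Guha, A. McGregor. Analyzing graph structure via linear measurements. SODA 2012.
- [AK17] S. Assadi, S. Khanna. Randomized composable coresets for matching and vertex cover. SPAA 2017.
- [AKLY16] S. Assadi, S. Khanna, Y. Li, G. Yaroslavtsev. Maximum matchings in dynamic graph streams and the simultaneous communication model. SODA 2016.
- [AKO20] S. Assadi, G. Kol, R. Oshman. Lower bounds for distributed sketching of maximal matchings and maximal independent sets. PODC 2020.
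- [BDL21] A. Bernstein, A. Dudeja, Z. Langley. A framework for dynamic matching in weighted graphs. STOC 2021.
- [BS15] A. Bernstein, C. Stein. Fully dynamic matching in bipartite graphs. ICALP 2015.
- [CŁM+18] A. Czumaj, J. Łącki, A. Mądry, S. Mitrović, K. Onak, P. Sankowski. Round compression for parallel matching algorithms. STOC 2018.
- [Edm65] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. J. Res. Nat. Bur. Standards B, 1965.
- [ES63] P. Erdős, H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. Wiss. Z. Univ. Halle, 1963.
- [GKK12] A. Goel, M. Kapralov, S. Khanna. On the communication and streaming complexity of maximum bipartite matching. SODA 2012.
- [HW24] D. Hashemi, W. Wrzos-Kaminska. Weighted matching in the random-order streaming and robust communication models. arXiv:2408.15434.
- [KLST01] M.-Y. Kao, T.-W. Lam, W.-K. Sung, H.-F. Ting. A decomposition theorem for maximum weight bipartite matchings. SIAM J. Comput., 2001.
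- [KMNT20] M. Kapralov, S. Mitrović, A. Norouzi-Fard, J. Tardos. Space efficient approximation to maximum matching size from uniform edge samples. SODA 2020.
- [KMW16] F. Kuhn, T. Moscibroda, R. Wattenhofer. Local computation: lower and upper bounds. J. ACM, 2016.
- [KSV10] H. Karloff, S. Suri, S. Vassilvitskii. A model of computation for MapReduce. SODA 2010.
- [KTK80] M. Kozlov, S. Tarasov, L. Khachiyan. The polynomial solvability of convex quadratic programming. USSR Comput. Math. Math. Phys., 1980.
- [NY19] J. Nelson, H. Yu. Optimal lower bounds for distributed and streaming spanning forest computation. SODA 2019.
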